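\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bs}{\overline{\sigma}}
\newcommand{\bp}{\overline{\phi}}
\newcommand{\bc}{\overline{c}}

\title{\bf A Short Proof of the LSTM Recovery Time Bound\\ under a Layerwise Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the data-independent upper bound on the recovery time of long short-term memory (LSTM) networks due to Yoshihara, Yamamoto, Kusumoto, and Shimura. Their assumptions and constants are unchanged: the depth is arbitrary, the inputs are bounded, the initial state lies in an explicit invariant set, and a $2\times2$ matrix attached to each layer has spectral radius less than one. The proof rests on two observations. First, the normalized powers of this matrix advance along a straight line, so each bounds all earlier ones in norm. Second, it suffices to perturb one layer at a time, and every later layer then acts as a partial sum of a scalar sequence. Under the same assumptions, incremental input-to-state stability ($\delta$ISS) on the invariant set follows as a consequence.
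\end{abstract}

\section{Introduction}

\subsection{Background}
An LSTM used in a control system carries information from one time step to the next. A brief sensor fault can therefore affect its predictions long after the fault has ended, and quality assurance calls for a bound on how long this effect lasts.

\citet{Y25} formalized this duration as the \emph{recovery time}. Their main theorem bounds it in terms of the weights, the input range, and the error tolerance, provided that the network starts in a certain invariant set and every layer satisfies a spectral condition. Their route to the bound is long. They first prove an input-to-state stability (ISS) theorem by expanding an $L$-layer network into $L$-fold nested sums of matrix products, and they estimate matrix powers through singular values. They then transfer the expansion to pairs of trajectories to obtain $\delta$ISS, and finally specialize to equal inputs.

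\subsection{Objective}
Our aim is to reach the same conclusions by a simpler argument. Specifically, we have two goals:
\begin{itemize}
\item To prove the recovery time bound directly from the LSTM equations, with the original hypotheses and constants, for every depth $L$ and every refinement level $k$ of the invariant set.
\item To deduce the accompanying $\delta$ISS theorem from the same estimate.
\end{itemize}
Recovery concerns two trajectories that receive the \emph{same} input from some time on. We therefore treat equal inputs first, and the main theorem then needs neither ISS nor $\delta$ISS.

\subsection{Contribution}
Propositions~\ref{prop:inv} and~\ref{prop:explicit} and Theorems~\ref{thm:diss} and~\ref{thm:main} are the statements with the same numbers in \citet{Y25}. Theorem~\ref{thm:main} is the main one. Our contribution lies in the proofs, which assume no result from that paper.

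\paragraph{Simplification of the Main Theorem}
\begin{itemize}
\item Perturbing one layer at a time replaces the nested matrix sums with one scalar recursion, which is solved by Pascal's triangle (Appendix~\ref{app:explicit}).
\item Convexity of the norm along a line segment replaces the singular value calculation. It also gives one constant for all powers up to time $t$, as the multilayer bound requires (Lemma~\ref{lem:power}).
\end{itemize}

\paragraph{Simplification of the Accompanying Results}
\begin{itemize}
\item The invariant sets are handled by iterating one monotone scalar map (Appendix~\ref{app:inv}).
\item The $\delta$ISS theorem follows by telescoping, without the auxiliary ISS theorem, the Perron--Frobenius theorem, or a Neumann series (Appendix~\ref{app:diss}).
\end{itemize}

\section{Related Work}

\subsection{Theoretical LSTM Stability Assurance}
For a single layer, \citet{MH19} gave conditions for contraction in the maximum norm. \citet{T21} proved $\delta$ISS by comparing the differences of the cell and hidden states with a two-dimensional linear system. Their one-step inequality is also the starting point of \citet{Y25} and of this paper, where it is rederived as~\eqref{eq:step}. \citet{SM23} used it to build an incremental Lyapunov function for one layer.

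\citet{B23} treated several layers by stacking the one-step inequalities into a block triangular system, and \citet{D26} use similar stacking for other gated networks. The argument of \citet{B23} is short, but it leaves the decay constants unspecified and so does not give the recovery time bound.

The refined invariant sets and the explicit bound are due to \citet{Y25}, whose proof is the only one we have seen. The same authors have a journal paper on the subject \citep{Y26}. Its text was not available to us, so all comparisons refer to the arXiv paper.

\subsection{Classical Tools}
The tools we use are standard. The identity for $2\times2$ matrix powers in Lemma~\ref{lem:power} is a form of the Cayley--Hamilton theorem. Comparing spectral radii through powers is the textbook method for nonnegative matrices \citep[Chapter~8]{HJ13}. Changing one component at a time is the usual hybrid argument, and its version in time is known in numerical analysis as Lady Windermere's fan \citep{HNW93}.

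\section{Preliminary}
This section fixes the notation, the stability concept, and the network.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, $\norm{\cdot}_\infty$ for the maximum norm of a vector, $\norm{\cdot}_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Inequalities, absolute values, positive parts $(\cdot)_+$, and the product $\odot$ are entrywise. The all-ones vector is $\bm1$, and $[L]=\{1,\dots,L\}$. Times are nonnegative integers. For a quantity $v$ evaluated on two trajectories, $\Delta v=v_1-v_2$.

The activation functions $\sigma(w)=1/(1+e^{-w})$ and $\phi(w)=\tanh w$ act entrywise. Both are increasing, with Lipschitz constants $1/4$ and $1$, respectively.

\subsection{Stability}
Consider a system $s(t+1)=F(s(t),x(t))$ with inputs in a set $\cX$. A set $\cS$ is \emph{invariant} if $F(\cS\times\cX)\subseteq\cS$.

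\begin{definition}[$\delta$ISS, \citealp{A02,BBA13}]\label{def:diss}
The system is $\delta$ISS on an invariant set $\cS$ if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, any two trajectories with initial states in $\cS$ and inputs in $\cX$ obey
\[
\norm{\Delta s(t)}\le\beta(\norm{\Delta s(0)},t)+\gamma\Big(\max_{0\le j\le t}\norm{\Delta x(j)}\Big)\qquad(t\ge0).
\]
\end{definition}
From these standard function classes we need only $\beta(a,t)=C\theta^ta$ and $\gamma(a)=C'a$, where $C,C'>0$ and $0<\theta<1$.

\subsection{LSTM Network}
Layer $l\in[L]$ has state $s^{(l)}=(c^{(l)},h^{(l)})\in\mathbb R^{n_c}\times\mathbb R^{n_c}$, input $x^{(l)}$, and its own fixed weights and biases. We drop the superscript $(l)$ when discussing a single layer. Its update is
\begin{align*}
z_*(t)&=W_*x(t)+U_*h(t)+b_*\qquad(*=f,i,c,o),\\
c(t+1)&=\sigma(z_f(t))\odot c(t)+\sigma(z_i(t))\odot\phi(z_c(t)),\\
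h(t+1)&=\sigma(z_o(t))\odot\phi(c(t+1)).
\end{align*}
The first layer receives the network input, which always lies in $\cX=[-x_{\max},x_{\max}]^{n_x}$. The other inputs and the output are
\[
x^{(l)}(t)=h^{(l-1)}(t+1)\quad(l\ge2),\qquad y(t)=U_yh^{(L)}(t)+b_y.
\]
Thus $\norm{x^{(l)}(t)}_\infty\le \overline x^{(l)}$, where $\overline x^{(1)}=x_{\max}$ and $\overline x^{(l)}=1$ for $l\ge2$. The network state is $s=(s^{(1)},\dots,s^{(L)})$, and its update map $F$ is smooth.

\section{$\delta$ISS of LSTM}
This section recalls the invariant sets and the stability condition of \citet{Y25}.

\subsection{Invariant Set in LSTM}
For each layer and $\eta\ge0$, put
\begin{align*}
G_*(\eta)&=\big\lVert(\overline x\,|W_*|\bm1+\eta|U_*|\bm1+b_*)_+\big\rVert_\infty\qquad(*=f,i,o),\\
G_c(\eta)&=\big\lVert\overline x\,|W_c|\bm1+\eta|U_c|\bm1+|b_c|\big\rVert_\infty.
\end{align*}
Starting from $\eta(-1)=1$, define for $k\ge0$
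\begin{equation}\label{eq:rec}
\begin{aligned}
\bs_*(k)&=\sigma(G_*(\eta(k-1))),&\qquad \bp_c(k)&=\phi(G_c(\eta(k-1))),\\
\bc(k)&=\frac{\bs_i(k)\bp_c(k)}{1-\bs_f(k)},&\eta(k)&=\bs_o(k)\phi(\bc(k)).
\end{aligned}
\end{equation}
The corresponding sets of states are
\[
\cS^{(l)}(k)=\{(c,h):\norm c_\infty\le\bc^{(l)}(k),\ \norm h_\infty\le\eta^{(l)}(k)\},\qquad
\cS(k)=\prod_{l=1}^L\cS^{(l)}(k).
\]

\begin{proposition}[Invariant Set]\label{prop:inv}
For all $l\in[L]$ and $k\ge0$, the set $\cS^{(l)}(k)$ is invariant for layer $l$. The quantities in~\eqref{eq:rec} are nonincreasing in $k$, and hence $\cS^{(l)}(k+1)\subseteq\cS^{(l)}(k)$.
\end{proposition}
\begin{proof}[Proof sketch]
The sequence $\eta(k)$ is an orbit of a monotone map, and its first step goes down. The complete proof is in Appendix~\ref{app:inv}.
\end{proof}

\subsection{$\delta$ISS of LSTM}
From now on we omit $k$ when it is fixed. For each layer, let
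\[
\alpha_s=\tfrac14\bc\,\norm{U_f}+\bs_i\norm{U_c}+\tfrac14\bp_c\norm{U_i},\qquad
q_s=\tfrac14\phi(\bc)\norm{U_o},
\]
and define $\alpha_x,q_x$ by the same formulas with $W_*$ in place of $U_*$. Set
\[
A_s=\begin{bmatrix}\bs_f&\alpha_s\\ \bs_o\bs_f&\bs_o\alpha_s+q_s\end{bmatrix},\qquad
a_x=\begin{pmatrix}\alpha_x\\ \bs_o\alpha_x+q_x\end{pmatrix},\qquad
\rho=\rho(A_s).
\]

\begin{theorem}[$\delta$ISS of LSTM]\label{thm:diss}
Let $L\ge1$ and $k\ge0$. If $\rho^{(l)}(k)<1$ for every $l\in[L]$, then the LSTM is $\delta$ISS on $\cS(k)$. Moreover, for arbitrary weights, each $\rho^{(l)}(k)$ is nonincreasing in $k$.
\end{theorem}
\begin{proof}[Proof sketch]
Proposition~\ref{prop:explicit} below, whose proof does not use this theorem, gives exponential convergence under equal inputs. Unequal inputs are then exchanged one time step at a time. The complete proof is in Appendix~\ref{app:diss}.
\end{proof}

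\section{Recovery Time}
This section states the main theorem and the estimate behind it.

\subsection{Definition}
\begin{definition}[Recovery Time, \citealp{Y25}]
Let $x,\widehat x$ be input sequences in $\cX$ that agree from time $t_0$ on, and let $y,\widehat y$ be their outputs from a common initial state $s(0)$. The recovery time at tolerance $e$ is
\[
T_R(x,\widehat x,s(0);e)=\min\{t\ge0:\norm{y(t_0+t')-\widehat y(t_0+t')}\le e\ \text{ for all }t'\ge t\},
\]
where $\min\emptyset=\infty$.
\end{definition}

\subsection{Upper Bound of Recovery Time}
The off-diagonal entries of the $2\times2$ matrix $A_s$ are nonnegative, so its eigenvalues are real. Its trace is positive and its determinant is $\bs_fq_s\ge0$. The eigenvalues are therefore $\rho>0$ and $r\rho$ for some $r\in[0,1]$. Take any unitary triangularization
\begin{equation}\label{eq:schur}
A_s=Q\begin{bmatrix}\rho&\nu\\0&r\rho\end{bmatrix}Q^*,
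\end{equation}
and define, with the convention $0^0=1$,
\[
g_t=\sum_{j=0}^{t-1}r^j,\qquad \mu(t)=\sqrt{1+r^{2t}+\frac{|\nu|^2}{\rho^2}\,g_t^2}.
\]
Since $0\le g_t\le t$, we have
\begin{equation}\label{eq:growth}
1\le\mu(t)\le\sqrt2+t|\nu|/\rho.
\end{equation}
For $\delta\in\mathbb R_{\ge0}^L$, put $R_l=\max_{l\le m\le L}\rho^{(m)}$ and
\begin{equation}\label{eq:beta}
\tilde\beta(\delta,t;k)=\sum_{l=1}^L\binom{t+L-l}{L-l}R_l^{\,t}
\Bigg(\prod_{p=l}^L\mu^{(p)}(t)\Bigg)\Bigg(\prod_{p=l+1}^L\norm{a_x^{(p)}}\Bigg)\delta_l.
\end{equation}
This is the function $\tilde\beta$ of \citet{Y25}, who display the term $l=L$ separately and write $g_t$ as $(1-r^t)/(1-r)$.

\begin{proposition}[Explicit Bound for Equal Inputs]\label{prop:explicit}
Let $L\ge1$ and $k\ge0$. Any two trajectories that start in $\cS(k)$ and receive the same input sequence in $\cX$ satisfy
\[
\norm{\Delta s^{(L)}(t)}\le\tilde\beta\Big(\big(\norm{\Delta s^{(l)}(0)}\big)_{l\in[L]},\,t;\,k\Big)\qquad(t\ge0).
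\]
\end{proposition}
\begin{proof}[Proof sketch]
The $l$-th term of~\eqref{eq:beta} bounds the effect of changing the initial state of layer $l$ alone. After the exponential rate is divided out, that layer's error is bounded by a constant, and each later layer takes a partial sum. Taking partial sums of the constant $1$ a total of $L-l$ times gives the binomial coefficient. The complete proof is in Appendix~\ref{app:explicit}.
\end{proof}

\begin{theorem}[Upper Bound of Recovery Time]\label{thm:main}
Let $L\ge1$, $k\ge0$, and $e>0$, and suppose that $\rho^{(l)}(k)<1$ for every $l\in[L]$. Let $\overline s(k)\in\mathbb R^L$ have entries $\overline s^{(l)}(k)=\norm{(\bc^{(l)}(k),\eta^{(l)}(k))}$. For any input sequences $x,\widehat x$ in $\cX$ that agree from time $t_0$ on,
\[
\sup_{s(0)\in\cS(k)}T_R(x,\widehat x,s(0);e)\le
\min\big\{t\ge0:\tilde\beta(2\sqrt{n_c}\,\overline s(k),t';k)\le e/\norm{U_y}\ \text{ for all }t'\ge t\big\},
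\]
and the right-hand side is finite. Here $e/0=\infty$.
\end{theorem}
\begin{proof}[Proof sketch]
As in \citet{Y25}, restart both trajectories at $t_0$ and bound their distance by the diameter of the invariant set. The complete proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The proof gives two further facts about the constant $\mu$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item By Lemma~\ref{lem:power}, $\mu(t)=\norm{A_s^t}_F/\rho^t$. It is thus independent of the choice in~\eqref{eq:schur} and can be computed without a triangularization.
\item The proof of Proposition~\ref{prop:explicit} uses $\mu(t)$ only as an upper bound for $\norm{A_s^\tau}/\rho^\tau$ over $\tau\le t$. By the same lemma, Proposition~\ref{prop:explicit} and Theorem~\ref{thm:main} remain true with $\mu(t)$ replaced by $\norm{A_s^t}/\rho^t$, which is never larger.
\end{enumerate}
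\end{remark}

\section{Discussion}
\begin{itemize}
\item Lemma~\ref{lem:power} also supplies a step left implicit in \citet{Y25}. That paper derives $\norm{A_s^t}\le\mu(t)\rho^t$, but for $L\ge2$ its expansion uses one value of $\mu$ for all exponents $\tau\le t$. This needs justification, because $\mu$ can decrease: if $\nu=0$ and $r<1$, then $\mu(1)<\mu(0)$. The lemma shows that the stated constant is nevertheless valid.
\item A repeated eigenvalue ($r=1$), for which $\mu(t)$ can be unbounded, needs no separate treatment in our proofs.
\item We have not weakened the spectral condition or enlarged the invariant set. The auxiliary ISS theorem and the training method of \citet{Y25} are outside the scope of this paper.
\end{itemize}

\appendix
\part*{Appendix}
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:inv}}\label{app:inv}
Each quantity in~\eqref{eq:rec} is a nonnegative, nondecreasing function of $\eta(k-1)$, and that function does not depend on $k$. Since $\eta(0)<1=\eta(-1)$, the sequence $\eta(k)$ is nonincreasing, and hence so are the others.

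Suppose that the layer's state at time $t$ lies in $\cS^{(l)}(k)$. Then $\norm{h(t)}_\infty\le\eta(k-1)$, so the definitions of $G_*$ and $G_c$ give
\begin{equation}\label{eq:gates}
\norm{\sigma(z_*(t))}_\infty\le\bs_*\quad(*=f,i,o),\qquad\norm{\phi(z_c(t))}_\infty\le\bp_c.
\end{equation}
Therefore $\norm{c(t+1)}_\infty\le\bs_f\bc+\bs_i\bp_c=\bc$ and $\norm{h(t+1)}_\infty\le\bs_o\phi(\bc)=\eta(k)$.\qed

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}
We begin with two lemmas about a single layer.

\begin{lemma}[Powers on a Segment]\label{lem:power}
Let $B=A_s/\rho$. For $0\le\tau\le t$,
\[
\norm{B^\tau}\le\norm{B^t}\le\norm{B^t}_F=\mu(t).
\]
\end{lemma}
\begin{proof}
Taking powers in~\eqref{eq:schur} gives
\[
Q^*B^\tau Q=\begin{bmatrix}1&g_\tau\nu/\rho\\0&r^\tau\end{bmatrix}
=I+g_\tau\begin{bmatrix}0&\nu/\rho\\0&r-1\end{bmatrix}.
\]
The first expression shows that $1\le\norm{B^t}\le\norm{B^t}_F=\mu(t)$. Since $0\le g_\tau\le g_t$, the second shows that $B^\tau$ is a convex combination of $I$ and $B^t$. Hence $\norm{B^\tau}\le\max\{1,\norm{B^t}\}=\norm{B^t}$.
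\end{proof}

\begin{lemma}[Single Layer]\label{lem:layer}
For two trajectories starting in $\cS(k)$, the state $s$ and input $x$ of each layer satisfy
\[
\norm{\Delta s(\tau)}\le\mu(t)\Big(\rho^\tau\norm{\Delta s(0)}+\norm{a_x}\sum_{j=1}^{\tau}\rho^{\tau-j}\norm{\Delta x(j-1)}\Big)\qquad(0\le\tau\le t).
\]
\end{lemma}
\begin{proof}
By invariance, \eqref{eq:gates} and $\norm c_\infty\le\bc$ hold on both trajectories at all times. Apply
\[
\norm{\Delta(v\odot w)}\le\norm{v_1}_\infty\norm{\Delta w}+\norm{w_2}_\infty\norm{\Delta v}
\]
to the three products in the update. With $+$ marking the next time step, we get
\begin{align*}
\norm{\Delta c^+}&\le\bs_f\norm{\Delta c}+\tfrac14\bc\,\norm{\Delta z_f}+\bs_i\norm{\Delta z_c}+\tfrac14\bp_c\norm{\Delta z_i},\\
\norm{\Delta h^+}&\le\bs_o\norm{\Delta c^+}+\tfrac14\phi(\bc)\norm{\Delta z_o}.
\end{align*}
Since $\norm{\Delta z_*}\le\norm{U_*}\norm{\Delta h}+\norm{W_*}\norm{\Delta x}$, the vector $d=(\norm{\Delta c},\norm{\Delta h})^\top$ satisfies
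\begin{equation}\label{eq:step}
d^+\le A_sd+a_x\norm{\Delta x}.
\end{equation}
As $A_s\ge0$, this iterates to $0\le d(\tau)\le A_s^\tau d(0)+\sum_{j=1}^\tau A_s^{\tau-j}a_x\norm{\Delta x(j-1)}$. Take norms, note that $\norm d=\norm{\Delta s}$, and apply Lemma~\ref{lem:power} to each power.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Fix $t$ and let $\delta_l=\norm{\Delta s^{(l)}(0)}$. Because $\cS(k)$ is a product, we can pass from $s_1(0)$ to $s_2(0)$ within $\cS(k)$ by replacing one layer's state at a time. By the triangle inequality, it suffices to consider initial states that differ only in layer $l$, and to bound $\norm{\Delta s^{(L)}(t)}$ by the $l$-th term of~\eqref{eq:beta}.

In that case the layers before $l$ agree at all times, so $\Delta x^{(l)}=0$. For $m>l$ we have $\Delta s^{(m)}(0)=0$ and $\norm{\Delta x^{(m)}(j-1)}\le\norm{\Delta s^{(m-1)}(j)}$. Put $u_m(\tau)=R_l^{-\tau}\norm{\Delta s^{(m)}(\tau)}$. Since $\rho^{(m)}\le R_l$ for $m\ge l$, Lemma~\ref{lem:layer} gives, for $\tau\le t$,
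\[
u_l(\tau)\le\mu^{(l)}(t)\,\delta_l,\qquad
u_m(\tau)\le\mu^{(m)}(t)\norm{a_x^{(m)}}\sum_{j=0}^\tau u_{m-1}(j)\quad(m>l).
\]
Pascal's rule gives $\sum_{j=0}^\tau\binom{j+n}{n}=\binom{\tau+n+1}{n+1}$, so induction on $m$ yields
\[
u_m(\tau)\le\binom{\tau+m-l}{m-l}\Bigg(\prod_{p=l}^m\mu^{(p)}(t)\Bigg)\Bigg(\prod_{p=l+1}^m\norm{a_x^{(p)}}\Bigg)\delta_l\qquad(\tau\le t).
\]
Setting $m=L$ and $\tau=t$ gives the required bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $s(0)\in\cS(k)$. By invariance, the trajectories driven by $x$ and $\widehat x$ both lie in $\cS(k)$ at time $t_0$, so $\norm{\Delta s^{(l)}(t_0)}\le2\sqrt{n_c}\,\overline s^{(l)}(k)$ for every $l$. Their inputs agree from $t_0$ on, and $\tilde\beta$ is nondecreasing in each $\delta_l$. Proposition~\ref{prop:explicit} therefore gives
\[
\norm{y(t_0+t)-\widehat y(t_0+t)}\le\norm{U_y}\,\norm{\Delta s^{(L)}(t_0+t)}\le\norm{U_y}\,\tilde\beta(2\sqrt{n_c}\,\overline s(k),t;k)\qquad(t\ge0).
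\]
The last expression does not depend on $s(0)$, which proves the bound on $T_R$. By~\eqref{eq:growth}, it is at most a polynomial in $t$ times $R_1^{\,t}$. As $R_1<1$, it tends to zero, so the bound is finite.\qed

\subsection{Proof of Theorem~\ref{thm:diss}}\label{app:diss}
Choose $\theta$ with $R_1<\theta<1$. The first $m$ layers form an LSTM for every $m\in[L]$, so Proposition~\ref{prop:explicit} bounds the difference in every layer. By~\eqref{eq:growth}, each coefficient in these bounds is at most a polynomial in $t$ times $R_1^{\,t}$. Hence there is $C>0$ such that any two trajectories in $\cS(k)$ with equal inputs satisfy
\begin{equation}\label{eq:exp}
\norm{\Delta s(t)}\le C\theta^t\norm{\Delta s(0)}\qquad(t\ge0).
\end{equation}
The smooth map $F$ has a Lipschitz constant $K>0$ on the compact convex set $\cS(k)\times\cX$.

Now let $s_1,s_2$ start in $\cS(k)$ with arbitrary inputs $x_1,x_2$ in $\cX$, and fix $t$. For $0\le j\le t$, let $v_j$ be the state reached at time $t$ from $s_2(0)$ by using $x_2$ before time $j$ and $x_1$ from time $j$ on. Then $v_t=s_2(t)$, and~\eqref{eq:exp} gives $\norm{s_1(t)-v_0}\le C\theta^t\norm{\Delta s(0)}$. The trajectories defining $v_j$ and $v_{j+1}$ coincide at time $j$, are at most $K\norm{\Delta x(j)}$ apart at time $j+1$, and receive equal inputs from then on. By invariance and~\eqref{eq:exp},
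\[
\norm{v_j-v_{j+1}}\le CK\theta^{t-j-1}\norm{\Delta x(j)}.
\]
Summing over $0\le j<t$ proves $\delta$ISS:
\[
\norm{\Delta s(t)}\le C\theta^t\norm{\Delta s(0)}+\frac{CK}{1-\theta}\max_{0\le j\le t}\norm{\Delta x(j)}.
\]

Finally, for arbitrary weights, Proposition~\ref{prop:inv} gives $0\le A_s(k+1)\le A_s(k)$, and hence $\norm{A_s(k+1)^t}_F\le\norm{A_s(k)^t}_F$. By Lemma~\ref{lem:power} and~\eqref{eq:growth}, $\norm{A_s^t}_F^{1/t}=\mu(t)^{1/t}\rho\to\rho$ as $t\to\infty$. Therefore $\rho(A_s(k+1))\le\rho(A_s(k))$.\qed

\end{document}
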